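\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\U}{\mathfrak{U}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dev}{dev}

\begin{document}

\title{Convergence rates of adaptive simplex stratification for discontinuous problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive stratified sampling can use hyperrectangles, or simplices bisected at edge midpoints, with splits chosen greedily to reduce the variance. We show that the choice of shape changes the rate of convergence for discontinuous functions. With $K$ hyperrectangles in $n$ dimensions, the variance constant of an oblique jump cannot decay faster than $K^{-2/(n-1)}$. For planar jumps, greedy simplex bisection with exact stratum variances has a strictly larger exponent in every dimension $n\ge2$. Its worst-case exponent is $2.9299\ldots$ for $n=2$ and is asymptotic to $3/n$ for large $n$. For curved jumps, the same algorithm, started from an isotropically refined stratification, also gains a power of $K$ in every dimension. Finally, a non-greedy choice of edges gives the exponent $(4-o(1))/n$ for curved jumps, which is asymptotically the best possible for any convex strata.
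\end{abstract}

\section{Introduction}

Shocks, fronts and failure criteria make the output of a simulation a discontinuous function of its uncertain inputs. Stratified sampling suits such problems, because it can confine the discontinuity to strata of small measure and spend most of the samples there. Its efficiency then depends on how quickly that measure shrinks as strata are added.

Pettersson and Krumscheid \cite{PK} proposed to bisect, at every iteration, the stratum whose split most reduces the variance of the estimator. Their strata are either hyperrectangles or simplices, and a simplex is cut through the midpoint of one edge. They observed large speedups, with each shape ahead on some test problems, but their rates concern uniform Cartesian grids. This leaves open how fast the adaptive method converges, and whether simplices offer more than a constant factor. A simplex can in principle become thin and align with a jump. However, midpoint bisection offers only finitely many cuts, and none of them needs to be close to the jump.

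We prove that the greedy rule does produce this alignment, at a polynomial rate and in every dimension. For a planar jump it reduces to a simple iteration on $n+1$ numbers: replace either the largest or the smallest by the average of the two. Three potential functions for this iteration give the rates, and a stability argument transfers them to curved jumps. We also show that greedy choices are far from optimal in high dimension. Table~\ref{tab} collects the results. Throughout, the splitting criterion is evaluated with exact stratum variances, as in its definition in \cite{PK}. The cost of estimating these variances is not studied.

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
 & $n=2$ & every $n\ge2$ & $n\to\infty$\\
\midrule
Any hyperrectangles (Lemma~\ref{lem:lower}) & $\le1$ & $\le\frac1{n-1}$ & $\le\frac{1+o(1)}n$\\[3pt]
Greedy simplices, planar jump (Theorem~\ref{thm:planar}) & $1.4649\ldots$ & $>\frac1{n-1}$ & $\frac{3/2+o(1)}n$\\[3pt]
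Greedy simplices, curved jump (Theorem~\ref{thm:curved}) & $\ge1.188$ & $>\frac1{n-1}$ & $\ge\frac{6/5+o(1)}n$\\[3pt]
Best midpoint bisection, curved jump (Theorem~\ref{thm:best}) & $\ge1.188$ & $>\frac1{n-1}$ & $\frac{2+o(1)}n$\\
\bottomrule
\end{tabular}
\caption{Worst-case exponents $b$ for which $K$ strata and $N\ge K$ samples give a variance of order $N^{-1}K^{-2b}$, up to an arbitrarily small loss in $b$.}
\label{tab}
\end{table}

Improved Monte Carlo rates by stratification go back to Haber \cite{Haber}, and recursive bisection of boxes to Press and Farrar \cite{PF}. Chopin, Wang and Gerber \cite{CWG} proved rates for greedy box bisection of monotone Lipschitz functions. The closest results on simplices come from planar approximation theory. Greedy midpoint bisection of triangles was introduced by Cohen, Dyn, Hecht and Mirebeau \cite{CDHM}, and it is optimal for piecewise linear approximation of smooth strictly convex functions \cite{MC}. For discontinuous functions the known result is negative. Mirebeau \cite[Sect.~9.3]{Mirebeau} found half-planes on which the procedure misses the optimal rate, and both he and Dahmen et al.\ \cite{DHK} therefore allow additional cuts. Our slow example, Lemma~\ref{lem:slow}, is in the spirit of his. We know of no earlier proof that greedy midpoint bisection beats isotropic refinement on all planar jumps. The device of refining isotropically first and anisotropically afterwards was used by Davydov \cite{Davydov} for convex partitions with unrestricted cuts.

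Section~\ref{sec:basic} defines the estimators and gives the benchmarks for hyperrectangles and convex strata. Section~\ref{sec:greedy} identifies the edge that the greedy rule selects, and Section~\ref{sec:count} counts the simplices that meet a planar jump. The convergence theorems follow in Section~\ref{sec:rates}. Section~\ref{sec:best} constructs the non-greedy rule, and Section~\ref{sec:concl} lists what remains open.

\section{Stratified sampling of discontinuous functions}
\label{sec:basic}

\subsection{Basic definitions}

Let $n\ge2$ and $\U=[0,1]^n$. We estimate the integral of $f=\mathbf 1_D$ over $\U$, where $D=\{g>0\}$. Any two-valued function reduces to this case. A stratification $\cS$ is a finite partition of $\U$, up to null sets. We write
\[
p_S=|S|,\quad q_S=\frac{|S\cap D|}{|S|},\quad \sigma_S=\sqrt{q_S(1-q_S)},\quad a_S=p_S\sigma_S,\quad A=A(\cS)=\sum_{S\in\cS}a_S ,
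\]
and call $S$ \emph{mixed} if $\sigma_S>0$. By concavity, refinement never increases $A$.

Fix $\alpha\in(0,1]$. The hybrid allocation of \cite{PK} gives $Np_S(1-\alpha+\alpha\sigma_S/A)$ samples to $S$, and $\alpha=1$ is optimal allocation. The variance of the estimator is $C_\alpha/N$, with the variance constant
\[
C_\alpha(\cS)=\sum_{S\in\cS}p_S\,\psi(\sigma_S,A),\qquad \psi(\sigma,A)=\frac{\sigma^2A}{\alpha\sigma+(1-\alpha)A},\qquad\psi(0,\cdot)=0 .
\]
The Cauchy--Schwarz inequality and the bound $\psi\le\sigma A/\alpha$ give
\begin{equation}\label{eq:CA}
A^2\le C_\alpha\le A^2/\alpha .
\end{equation}
Rounding the sample sizes up costs at most $|\cS|$ further samples. Hence a bound $A\le CK^{-b}$ with $O(K)$ strata yields the variance $O(N^{-1-2b})$ with $N$ samples. Constants $c,C>0$ may depend on $n$, $\alpha$, $g$ and the exponents in a statement, but not on $K$ or the mesh size.

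Let $T$ be a simplex with vertices $v_0,\dots,v_n$ and barycentric coordinates $\lambda_0,\dots,\lambda_n$. Bisecting the edge $\{i,j\}$ produces the children $\{\lambda_i\ge\lambda_j\}$ and $\{\lambda_i\le\lambda_j\}$. Each has half the volume, and is obtained by replacing one endpoint of the edge by its midpoint. One step of the \emph{greedy algorithm} chooses a stratum and an edge that minimize $C_\alpha$ after the split. Ties are broken arbitrarily.

We call $g$ \emph{regular} if it is $C^2$ near $\U$ and $\nabla g\ne0$ at its zeros in $\U$. In that case
\begin{equation}\label{eq:tube}
|\{y\in\U:|g(y)|\le t\}|\le Ct .
\end{equation}
Kuhn's triangulation divides $\U$ into $n!$ congruent simplices. Each of them is divided by $n$ rounds of midpoint bisection into $2^n$ congruent copies of half the size \cite{Maubach}. For $h=2^{-m}$, let $\mathcal I_h$ be obtained from Kuhn's triangulation by applying this subdivision $m$ times, each time to the mixed strata only. If $g$ is regular, then by \eqref{eq:tube} the stratification $\mathcal I_h$ has at most $Ch^{1-n}$ strata, and $A(\mathcal I_h)\le Ch$. Isotropic refinement thus gives the exponent $1/(n-1)$.

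\subsection{Limits for hyperrectangular and convex strata}

The following benchmarks are of a familiar type in approximation theory. We include the short proof.

\begin{lemma}\label{lem:lower}
Let $\cS$ have $K$ strata.
\begin{enumerate}
\item[(a)] Suppose that $g\in C^1$ has a zero in the interior of $\U$ at which no partial derivative vanishes. If the strata are axis-parallel boxes, then $A\ge cK^{-1/(n-1)}$.
\item[(b)] Suppose that $D$ is a ball whose boundary meets the interior of $\U$. If the strata are convex, then $A\ge cK^{-2/(n-1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $m_S=p_S\min(q_S,1-q_S)\le a_S$. For small $\varepsilon$ we find $X\subset\U$ with $|X|\ge c\varepsilon$ and $|S\cap X|\le C(m_S+\varepsilon^r)$ for all strata, where $r=n$ in (a) and $r=(n+1)/2$ in (b). Summing over $S$, with $\varepsilon$ a small multiple of $K^{-1/(r-1)}$, then proves the claim.

(a) After reflections, $0<c_1\le\partial_ig\le c_2$ on a cube $B$ around the zero. Let $X=B\cap\{|g|<\varepsilon\}$, let $z$ be the lowest corner of $S\cap B$, and put $t=-g(z)$. Points $y\in S\cap X$ satisfy $c_1\|y-z\|_1<t+\varepsilon$. If $t\le\varepsilon$, then $|S\cap X|\le C\varepsilon^n$. Otherwise the homothety with centre $z$ and ratio $c_1/(2c_2)$ maps $S\cap X$ into $S\setminus D$. The highest corner gives the same alternative with $S\cap D$.

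(b) Let $X$ be the part in $\U$ of the outer shell of thickness $\varepsilon$. Then $S\cap X\subset S\setminus D$. Let $z\in\overline S$ be closest to the centre of the ball. If $z$ lies at depth at most $\varepsilon$ in $D$, or outside $D$, then $S\cap X$ lies in a cap of height $2\varepsilon$, whose volume is at most $C\varepsilon^{(n+1)/2}$. Otherwise the homothety with centre $z$ and ratio $1/2$ maps $S\cap X$ into $\overline S\cap D$.
\end{proof}

\section{Greedy splitting}
\label{sec:greedy}

\subsection{The hybrid splitting criterion}

The children of $T$ along $\{i,j\}$ have volume fractions $q_T\pm d_{ij}$, where
\[
d_{ij}=\EE\bigl[f\,\sgn(\lambda_i-\lambda_j)\bigr]
\]
and the expectation is uniform on $T$. An edge is \emph{best} if it maximizes $|d_{ij}|$. The \emph{gain} $\Delta$ of a split is the decrease of $A$ that it causes. For fixed $T$, the gain is strictly increasing in $|d_{ij}|$.

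\begin{lemma}\label{lem:hybrid}
If $A>0$, the greedy algorithm splits its chosen stratum along a best edge. Its gain is at least $\alpha^2/2$ times the largest gain available in any stratum.
\end{lemma}
\begin{proof}
With $\kappa=(1-\alpha)A/\alpha$ we have $\psi=\frac A\alpha\frac{\sigma^2}{\sigma+\kappa}$. Both $\frac{\sigma^2}{\sigma+\kappa}$ and $\sigma-\frac{\sigma^2}{\sigma+\kappa}=\frac{\kappa\sigma}{\sigma+\kappa}$ are concave and nondecreasing functions of $\sigma^2=q(1-q)$. So for fixed $A$, both $\psi$ and $A\sigma/\alpha-\psi$ are concave in $q$. Also,
\[
\partial_A\psi=\frac{\alpha\sigma^3}{(\alpha\sigma+(1-\alpha)A)^2}
\]
is positive for $\sigma>0$. A larger $|d_{ij}|$ therefore gives a strictly smaller $C_\alpha$, which is the first claim.

Consider any split, with gain $\Delta$. First lower the second argument of $\psi$ from $A$ to $A-\Delta$, keeping the old strata. On this interval,
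\[
\frac A\alpha\ \ge\ \sum_Sp_S\,\partial_A\psi(\sigma_S,\cdot)\ \ge\ \alpha\sum_S\frac{p_S\sigma_S^3}{(\alpha\sigma_S+(1-\alpha)A)^2}\ \ge\ \alpha A ,
\]
where the last step is H\"older's inequality. Now split the stratum. By the two concavity statements, this lowers the sum by an amount in $[0,A\Delta/\alpha]$. The total decrease of $C_\alpha$ thus lies in $[\alpha A\Delta,\,2A\Delta/\alpha]$, which gives the second claim.
\end{proof}

\subsection{The edge selected at a planar jump}

Let $g=\ell$ be affine and nonconstant. Order the vertices so that the values $w_i=\ell(v_i)$ satisfy $w_0\le\dots\le w_n$. We call $w$ the \emph{state} of $T$ and $R=w_n-w_0$ its \emph{range}. The simplex is mixed exactly when $w_0<0<w_n$. An edge is \emph{extreme} if it joins a smallest and a largest value.

\begin{lemma}\label{lem:edge}
Let $T$ be mixed. Then $\max|d_{ij}|>0$. A best edge that is not extreme has, up to replacing $\ell$ by $-\ell$, the form $\{0,i\}$, where $w_0$ is the only negative value and $w_i\ge-w_0$. After $k$ rounds of bisection along best edges, the number of mixed descendants is the same as for extreme edges.
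\end{lemma}
\begin{proof}
Exchanging $\lambda_i$ and $\lambda_j$ preserves the uniform distribution. This shows that $d_{ij}\ge0$ if $w_i>w_j$, that $d_{ij}=0$ if $w_i=w_j$, and that $d_{n0}>0$. So a best edge can be written $\{i,j\}$ with $w_i>w_j$.

Suppose that $w_i<w_n$. Let $s$ exchange $\lambda_i$ and $\lambda_n$, and let $O$ be the set of interior points with $\lambda_i<\lambda_j<\lambda_n$. Then
\[
d_{nj}-d_{ij}=2\,\EE\bigl[(f-f\circ s)\mathbf 1_O\bigr].
\]
On $O$ we have $\ell>\ell\circ s$. Thus the integrand is nonnegative, and the open sets $\{\ell>0\}$ and $\{\ell\circ s<0\}$ cover $O$. They cannot intersect in $O$, because the edge is best. The first meets $O$ near $v_n$ and $O$ is connected, so the second misses $O$. Hence $\ell\ge0$ on $\{\lambda_n\le\lambda_j\le\lambda_i\}$. This set contains $(v_i+v_j)/2$ and all vertices other than $v_j$ and $v_n$, which gives the stated form. The case $w_j>w_0$ is symmetric.

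Finally, let $w_0$ be the only negative value and let $w_n\ge-w_0$. Both best and extreme edges then have the form $\{0,i\}$ with $w_i\ge-w_0$. Only one child can be mixed, and in it $w_i-w_0$ is halved. Such steps continue until all values are below $-w_0$. Their number and the resulting state do not depend on their order. The last claim follows by induction on $k$.
\end{proof}

\section{Counting the strata on a planar jump}
\label{sec:count}

By Lemma~\ref{lem:edge} it suffices to study extreme edges. The \emph{lower} child of a state deletes $w_n$, the \emph{upper} child deletes $w_0$, and both insert the midrange $m=(w_0+w_n)/2$. Let $\Lambda_k$ be the largest number of mixed descendants in generation $k$, over all states. Since $\Lambda_{k+l}\le\Lambda_k\Lambda_l$, the limit
\begin{equation}\label{eq:tau}
\tau_n=\lim_{k\to\infty}\frac{\log_2\Lambda_k}k
\end{equation}
exists, and we put $\gamma_n=1/\tau_n-1$. The isotropic exponent $1/(n-1)$ corresponds to $\tau=1-1/n$.

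We use the following volume bound, valid for any choice of edges. If $T$ has range $1$, then
\begin{equation}\label{eq:slab}
\text{at most $2nr\,2^k$ mixed simplices of generation $k$ have range at most $r$.}
\end{equation}
Indeed, they lie in $\{|\ell|\le r\}$. The density of $\ell$ on $T$ is at most $n$, because $T$ contains the two cones over any level set with apexes $v_0$ and $v_n$.

\subsection{A strict improvement in every dimension}

The case $n=2$ is treated in Lemma~\ref{lem:plane}.

\begin{lemma}\label{lem:strict}
For $n\ge3$ we have $\tau_n<1-1/n$.
\end{lemma}
\begin{proof}
Let $r_w(t)=\max(t-w_0,w_n-t)$ and
\[
\Pi(w)=R\prod_{i=1}^{n-1}r_w(w_i),\qquad\text{so that}\qquad (R/2)^n\le\Pi(w)\le R^n .
\]
This is the product of $r_w$ over all entries except one endpoint. For the lower child $w'$, omit $w_0$ to get
\[
\Pi(w')=r_{w'}(m)\prod_{i=1}^{n-1}r_{w'}(w_i)\le\tfrac12\Pi(w).
\]
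Equality holds exactly when $w_{n-1}=w_n$ or $w_1\ge m$. The upper child is symmetric. Call a step \emph{tight} if equality holds.

We first count the paths that consist of tight steps. Let $H_j$ be the set of states with $w_1\ge m$ and exactly $j$ entries equal to $m$, together with their mirror images. A step that keeps the range replaces an endpoint value by an interior one, so the range shrinks within the first $n$ steps. A tight step that shrinks the range leads to $H_0$. A state in $H_j$ with $j<n-1$ has only one tight step, and it leads to $H_{j+1}$ or $H_0$. From $H_{n-1}$ both steps lead to $H_0$. So after the first $n$ steps, tight paths branch at most once in $n$ steps. There are at most $Z=2^{n+L/n}$ tight paths of length $L$.

Fix a multiple $L$ of $n$ with $L\ge10(n+1)$. The \emph{loss} of a path of length $L$ from $w$ to $w'$ is $\log_2\bigl(2^{-L}\Pi(w)/\Pi(w')\bigr)\ge0$. For each of the $2^L$ sequences of lower and upper steps, the loss is continuous on the compact set of sorted states with $w_0=0$ and $w_n=1$. The $(Z+1)$st smallest loss is continuous and positive, so it is at least some $\delta>0$. Thus from any state at most $Z$ paths of length $L$ have loss below $\delta$.

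Start with range $1$ and divide a path of length $k=ML$ into $M$ blocks. The number of paths in which at most $M/10$ blocks have loss at least $\delta$ is at most
\[
2^MZ^M2^{k/10}\le2^{(1/n+1/5)k},\qquad\text{and}\qquad \tfrac1n+\tfrac15<1-\tfrac1n .
\]
Every other path ends with range at most $2\cdot2^{-(k+\delta M/10)/n}$. By \eqref{eq:slab}, at most $4n\,2^{k-(k+\delta M/10)/n}$ of those are mixed. Both exponents are below $1-1/n$.
\end{proof}

\subsection{High dimensions}

\begin{lemma}\label{lem:high}
For every $n\ge2$,
\[
1-\tau_n\ \ge\ \frac{3/2-(n+1)^{-1/2}}{n+1}.
\]
\end{lemma}
\begin{proof}
Start with range $1$. Attach to each entry an interval centred at its value. The initial entry $w_i$ gets half-length $i+1$. An inserted midrange gets the current interval $[w_0,w_n]$. By induction, the attached intervals are totally ordered by inclusion, and all contain the current $[w_0,w_n]$.

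Let $r\le r'$ be the half-lengths attached to the two entries being averaged. Since the intervals contain $[w_0,w_n]$, we have $r\ge R$. Since they are nested, $r'\ge r+R\ge2R$. The new half-length is $R/2$. So the product of all half-lengths is multiplied by at most $1/2$ in one child and by at most $1/4$ in the other.

Follow a uniformly random path. Every half-length is at least half the current range $R_k$, and the initial product is $(n+1)!$. Therefore
\[
R_k\le2(n+1)\,2^{-(k+B_k)/(n+1)},
\]
where $B_k$ is binomial with parameters $k$ and $1/2$. Put $s=(n+1)^{-1/2}$. Hoeffding's inequality gives $\mathbb P(B_k<(\frac12-s)k)\le e^{-2k/(n+1)}$. Applying \eqref{eq:slab} to the remaining paths, we get
\[
2^{-k}\Lambda_k\le e^{-2k/(n+1)}+C\,2^{-(3/2-s)k/(n+1)} .
\]
The second term dominates.
\end{proof}

\subsection{A slow example}

Let $\mu_n>1$ solve $\mu^{n+1}=\mu+1$, and put
\[
\bar\tau_n=(n-1)\log_2\mu_n,\qquad\bar\gamma_n=1/\bar\tau_n-1 .
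\]
Here $\mu_2=1.3247\ldots$ is the plastic number and $\bar\gamma_2=1.4649\ldots$. From $\mu_n^{n+1}>2\sqrt{\mu_n}$ we obtain $\bar\gamma_n<3/(2(n-1))$.

\begin{lemma}\label{lem:slow}
Let $D=\{y_1>1/3\}$. After $K\ge1$ greedy splits of Kuhn's triangulation, $A\ge cK^{-\bar\gamma_n}$.
\end{lemma}
\begin{proof}
Take $\ell=6y_1-2$. Every initial state has $j$ entries equal to $4$ and the rest equal to $-2$, for some $1\le j\le n$. Call this type $j$. As long as both values are present, Lemma~\ref{lem:edge} leaves only extreme edges as best, and each step inserts the value $1$. This phase ends within $n$ steps.

If the entries $-2$ run out, the simplex is not mixed. If the entries $4$ run out and $j'$ entries $-2$ remain, multiplication by $-2$ gives a state of type $j'$. That outcome takes $n+1-j'$ steps and arises in $\binom{n-j'}{j-1}$ ways.

Put $\mu=\mu_n$, $x=2^{-\bar\tau_n}=\mu^{1-n}$ and $u_j=\binom{n-1}{j-1}(x/\mu)^{j-1}$. Since $x+x/\mu=\mu$, the binomial theorem gives
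\[
\sum_{j'}\binom{n-j'}{j-1}x^{n+1-j'}u_{j'}=\binom{n-1}{j-1}x^j(x+x/\mu)^{n-j}=u_j .
\]
So completing a phase preserves the sum of $u_{j(S)}p_S^{\bar\tau_n}$ over the mixed strata, where $j(S)$ is the type of $S$.

Given the greedy stratification, complete the current phase in each mixed stratum. This does not increase $A$, and it leaves at most $CK$ mixed strata. They have finitely many types, so $\sigma_S\ge c$, and they satisfy $\sum p_S^{\bar\tau_n}\ge c$. H\"older's inequality gives $\sum p_S\ge cK^{-\bar\gamma_n}$.
\end{proof}

\subsection{The exact count in two dimensions}

\begin{lemma}\label{lem:plane}
We have $\tau_2\le\bar\tau_2$.
\end{lemma}
\begin{proof}
Let $x=1/\mu_2=0.75487\ldots$, so that $x^2+x^3=1$. Up to a nonzero factor, a mixed state is $(-1,z_1,z_2)$ with $0\le z_1\le z_2$. While $z_2\ge1$, only one child can be mixed, and in it $z_2$ is replaced by $(z_2-1)/2$. Let $J(z)=\lfloor\log_2(1+z)\rfloor$ and $\langle z\rangle=2^{-J(z)}(1+z)-1$. After $J(z_1)+J(z_2)$ such steps we reach $(-1,\langle z_1\rangle,\langle z_2\rangle)$. If one entry is now zero, every later generation has at most one mixed member. Otherwise we have reached a \emph{fork}: a state $(-1,b,c)$ with $0<b\le c<1$, both of whose children are mixed.

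Define $U$ on $[0,\infty)$ by $U(0)=0$, by $U(2z+1)=x^2U(z)$, and by
\[
U=1.1\ \text{ on }(0,\tfrac13),\qquad U=1\ \text{ on }[\tfrac13,\tfrac35],\qquad U=0.9\ \text{ on }(\tfrac35,1).
\]
Give the fork $(-1,b,c)$ in generation $k$ the weight $x^kU(b)$. If $(-1,z_1,z_2)$ is in generation $k$, the first fork at or below it, if there is one, has weight at most $x^kU(z_1)$. For $J(z_1)=J(z_2)$ this is an equality. For $J(z_1)<J(z_2)$ it follows from $1.1x<0.9$.

Now consider a fork, and put $\nu=(1-c)/2$ and $\rho=b/\nu$. One child is $(-\nu,b,c)$, a multiple of $(-1,\rho,c/\nu)$. The other is $(-1,-\nu,b)$, a multiple of $(-1,1/\rho,1/b)$. One further step turns it into $(-1,1/\rho,(1-b)/(2b))$, whose last entry is at least $1/\rho$. So the next forks have total weight at most $x^kF(\rho)$, where
\[
F(\rho)=xU(\rho)+x^2U(1/\rho).
\]
Since $b\le c$, we also have $b\le\rho/(2+\rho)$. The following table shows that $F(\rho)\le U(b)$.
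\[
\begin{array}{c|l|c}
\rho&\text{upper bound for }F(\rho)&\text{lower bound for }U(b)\\\hline
(0,1/3)&1.1x+1.1x^6<1.04&1.1\\
{}[1/3,3/5]&x+x^4<1.08&1.1\\
(3/5,1)&0.9x+1.1x^4<1.04&1.1\\
{}[1,5/3)&1.1x^3+0.9x^2<0.99&1\\
{}[5/3,3]&x^3+x^2=1&1\\
(3,\infty)&1.1x^5+1.1x^2<0.9&0.9
\end{array}
\]
Hence the forks of any one generation have total weight at most $1.1$. There are at most $Cx^{-k}$ forks in generation $k$. The number of mixed states in generation $k$ is at most one plus the number of earlier forks, so $\Lambda_k\le C\mu_2^k$.
\end{proof}

\section{Convergence of the greedy algorithm}
\label{sec:rates}

\subsection{Stability under curvature}

For $g\in C^1$ and affine $\ell$, define
\[
\dev_T(g,\ell)=\sup_{y,z\in T}\bigl|g(y)+\nabla g(y)\cdot(z-y)-\ell(z)\bigr| .
\]
Taking $z=y$ shows that $|g-\ell|\le\dev_T(g,\ell)$ on $T$. We say that $g$ is \emph{$\eta$-flat} on $T$ if $\dev_T(g,\ell)\le\eta R$ for some $\ell$ with range $R>0$ on $T$. This notion is invariant under affine changes of variables, so it places no condition on the shape of $T$.

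\begin{lemma}\label{lem:stable}
Let $\tau_n<\tau<1$. There are $\eta,c>0$, $\theta<1$ and $L\in\mathbb N$, depending only on $n$ and $\tau$, with the following property. If $T$ is mixed and $g$ is $\eta$-flat on $T$, then:
\begin{enumerate}
\item[(a)] a best edge has gain at least $c\,a_T$;
\item[(b)] for $k=1$ or for $k=L$, the simplices $T'$ produced by any $k$ rounds of bisection along best edges satisfy $\sum a_{T'}^\tau\le\theta\,a_T^\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Normalize $R=1$ and put $q=\min(q_T,1-q_T)$. We distinguish two cases by a small threshold $q_0\le1/9$.

\emph{Case $q\le q_0$.} Let $M$ be the smaller of the two parts of $T$. We take $M=T\cap\{g\le0\}$, the other possibility being symmetric. Put $\varepsilon=\eta+q_0^{1/n}$, and assume $\varepsilon\le1/6$. Since $M$ is nonempty, $w_0\le\eta$. Also $w_0\ge-\varepsilon$, for otherwise $M$ would contain a copy of $T$ at $v_0$ with ratio larger than $q_0^{1/n}$. On $M$ we have $w_0+\lambda_n\le\ell\le\eta$, so $\lambda_n\le2\varepsilon$.

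We show that $M^+=M\cap\{\lambda_n\ge\lambda_0\}$ is a small part of $M$. For nonzero $t\in\mathbb R_+^{n+1}$ put $|t|=\sum t_i$, $y(t)=\sum t_iv_i/|t|$ and $G(t)=|t|\,g(y(t))$. Then $\partial_iG=g(y)+\nabla g(y)\cdot(v_i-y)$, so flatness gives $\partial_0G\le2\varepsilon$ and $\partial_nG\ge2/3$. For integers $0\le j\le1/(6\varepsilon)$, let $P_j$ be the linear map that replaces $(t_0,t_n)$ by $(t_0+jt_n,\,t_n/2)$. It has determinant $1/2$, and $G(P_jt)\le G(t)$.

Write $\widehat X=\{t:|t|\le1,\ y(t)\in X\}$, whose volume is proportional to $|X|$. Each $P_j$ maps $\widehat{M^+}$ into $\frac43\widehat M$. The images overlap only in null sets, because $t_0/t_n\in[2j,2j+2]$ on the $j$th image. Therefore
\[
|M^+|\le\varepsilon'|M|,\qquad\varepsilon'=12\,(4/3)^{n+1}\varepsilon .
\]
So along $\{0,n\}$, and hence along any best edge, the two children contain $M$ in fractions at most $2q$ and $2\varepsilon'q$. Since $\sigma_T^2\ge8q/9$, the two ratios $a_{T'}/a_T$ are at most $\frac34$ and $\frac34\sqrt{\varepsilon'}$. For sufficiently small $q_0$ and $\eta$, this proves (a), and (b) with $k=1$. Fix such a $q_0$.

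\emph{Case $q>q_0$.} Here $\sigma_T\ge q_0$. By \eqref{eq:tau}, choose $L$ with $\Lambda_L(2^{-L}/q_0)^\tau\le1/4$. Suppose that (b), with $k=L$ and $\theta=1/2$, fails for pairs $(g_i,\ell_i)$ with $\eta_i\to0$. By affine invariance, $T$ may be kept fixed. The $\ell_i$ are bounded on $T$, since $T$ is mixed. Along a subsequence, $\ell_i\to\ell$ and the bisection tree of depth $L$ is the same for all $i$.

Then $g_i\to\ell$ uniformly, so the volume fractions converge in every subsimplex. The edges of the tree are therefore best for $\ell$. By Lemma~\ref{lem:edge}, at most $\Lambda_L$ leaves are mixed for $\ell$, and on the other leaves $a_{T'}\to0$. Thus $\limsup\sum(a_{T'}/a_T)^\tau\le1/4$, a contradiction. The same compactness argument proves (a), because the limit has $\max|d_{ij}|>0$ by Lemma~\ref{lem:edge}.
\end{proof}

The next lemma turns this local statement into an error bound. It uses the threshold argument that is standard in nonlinear approximation \cite{DeVore}.

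\begin{lemma}\label{lem:error}
Let $\tau_n<\tau<1$ and $\gamma=1/\tau-1$, and let $\eta$ be as in Lemma~\ref{lem:stable}. Suppose that on every mixed stratum $S$ of a simplex stratification $\cS_0$ there is a nonconstant affine $\ell_S$ with $\dev_S(g,\ell_S)\le\delta$. Put
\[
W=\sum_{S\in\cS_0\text{ mixed}}p_S^\tau,\qquad B=|\{y\in\U:|g(y)|\le(2+1/\eta)\delta\}| .
\]
After $K\ge1$ greedy splits, $A\le C\,(W^{1/\tau}K^{-\gamma}+B)$, where $C$ depends only on $n$, $\tau$ and $\alpha$.
\end{lemma}
\begin{proof}
We may assume that $A$ stays positive. Call a mixed simplex $T\subset S$ \emph{wide} if $\ell_S$ has range at least $\delta/\eta$ on $T$, and \emph{narrow} otherwise. The function $g$ is $\eta$-flat on wide simplices, and ancestors of wide simplices are wide. Narrow simplices lie in the set that defines $B$.

By Lemma~\ref{lem:hybrid}, the greedy splits can be extended to an infinite tree of bisections along best edges. Cover its wide nodes by blocks of depth $1$ or $L$ as in Lemma~\ref{lem:stable}(b), starting a new block at each wide leaf of a block. Since $a_T$ does not increase from parent to child,
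\begin{equation}\label{eq:sum}
\sum_{T\text{ wide}}a_T^\tau\le\frac{2^L}{1-\theta}\,W .
\end{equation}

Let $\Delta$ be the smallest gain among the $K$ steps. Just before that step, Lemmas~\ref{lem:hybrid} and \ref{lem:stable}(a) give $a_T\le C\Delta$ for all wide strata. With \eqref{eq:sum}, we obtain at that time, and hence at the end,
\[
A\le CW\Delta^{1-\tau}+B .
\]
This suffices if $\Delta=0$, so let $\Delta>0$. Each split simplex has $a_T\ge\Delta$, so by \eqref{eq:sum} at most $CW\Delta^{-\tau}$ of them are wide. Splits of narrow simplices have total gain at most $B$, so there are at most $B/\Delta$ of them. Thus $\Delta\le C(W/K)^{1/\tau}$ or $\Delta\le2B/K$. The first case gives the claim directly. In the second, use $W(B/K)^{1-\tau}=(W^{1/\tau}K^{-\gamma})^\tau B^{1-\tau}$ and Young's inequality.
\end{proof}

\subsection{Planar jumps}

\begin{theorem}\label{thm:planar}
Let $n\ge2$ and $\alpha\in(0,1]$. Apply $K\ge1$ greedy splits to Kuhn's triangulation.
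\begin{enumerate}
\item[(a)] For every $0<\gamma<\gamma_n$ and every half-space $D$, we have $C_\alpha\le CK^{-2\gamma}$. The constant does not depend on $D$.
\item[(b)] For $D=\{y_1>1/3\}$, we have $C_\alpha\ge cK^{-2\bar\gamma_n}$.
\item[(c)] The exponents satisfy
\[
\frac1{n-1}<\gamma_n\le\bar\gamma_n<\frac3{2(n-1)},\qquad\gamma_2=\bar\gamma_2=1.4649\ldots,\qquad(n-1)\gamma_n=\frac32-O(n^{-1/2}).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:CA}, part (a) is Lemma~\ref{lem:error} with $\delta=0$, and part (b) is Lemma~\ref{lem:slow}. Together they give $\gamma_n\le\bar\gamma_n$. Lemma~\ref{lem:plane} gives the reverse inequality for $n=2$. Lemma~\ref{lem:strict} gives $\gamma_n>1/(n-1)$ for $n\ge3$. The asymptotic formula follows from Lemma~\ref{lem:high}, since $\gamma_n\ge1-\tau_n$.
\end{proof}

For any hyperplane that meets the interior of $\U$ and is parallel to no coordinate axis, greedy simplices therefore outperform every hyperrectangular stratification by a power of $K$. In the plane, with $K$ proportional to $N$, the variance is $O(N^{-3.92})$, against at best order $N^{-3}$ for rectangles.

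\subsection{Curved jumps}

Some initial refinement is needed for curved jumps. If $D$ is a small ellipsoid that is invariant under the affine symmetries of a stratum, all gains vanish and the algorithm may never split that stratum.

\begin{theorem}\label{thm:curved}
Let $n\ge2$ and $\alpha\in(0,1]$, and let $g$ be regular. For $0<\gamma<\gamma_n$ put
\[
\beta=\frac2{n-1+1/\gamma}.
\]
Given $K\ge1$, let $h$ be the largest number $2^{-m}\le K^{-\beta/2}$, and apply $K$ greedy splits to $\mathcal I_h$. The result has $O(K)$ strata and
\[
C_\alpha\le CK^{-2\beta}.
\]
For $\gamma$ close to $\gamma_n$, we have $\beta>1/(n-1)$. The supremum of these $\beta$ is $1.188\ldots$ for $n=2$, and $(6/5+o(1))/n$ as $n\to\infty$.
\end{theorem}
\begin{proof}
The stratification $\mathcal I_h$ has at most $Ch^{1-n}\le CK$ strata. On a mixed stratum $S$, let $\ell_S$ be the linearization of $g$ at a zero in $S$. It is nonconstant, and $\dev_S(g,\ell_S)\le\delta=Ch^2$. By \eqref{eq:tube}, $B\le Ch^2$. With $\tau=1/(1+\gamma)$ we have $W\le Ch^{1-n+n\tau}$, so $W^{1/\tau}\le Ch^{1-(n-1)\gamma}$. Since $K^{-\gamma}\le Ch^{1+(n-1)\gamma}$, Lemma~\ref{lem:error} gives $A\le Ch^2\le CK^{-\beta}$. Now use \eqref{eq:CA} and Theorem~\ref{thm:planar}(c).
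\end{proof}

The theorem covers the hyperspherical test problems of \cite{PK}, to which Lemma~\ref{lem:lower}(a) also applies.

\section{Asymptotically optimal bisection}
\label{sec:best}

In the worst case, the greedy rule shrinks the range by a bounded factor in $O(n)$ steps. A planned sequence of bisections can shrink it by a power of $n$. The construction uses the binary-expansion method for reaching a prescribed concentration by one-to-one mixing, known from microfluidics \cite{Thies}. The additional difficulty here is that each bisection deletes one of its two inputs at random.

\subsection{Shrinking the range}

\begin{lemma}\label{lem:dilute}
Let $\ell$ have range $1$ on a simplex. There is a complete bisection tree of depth $4(n+1)$ whose leaves have average range at most $\varrho_n=130\,(n+1)^{-1/12}$.
\end{lemma}
\begin{proof}
Put $n_1=n+1$. We may assume $\varrho_n<1$. Let $M=2^d$ be the largest power of two with $M^6\le n_1$. We describe the tree along a uniformly random path. A step selects two entries, inserts their average, and deletes one of the two by a fair coin. Translate the values so that their sum is zero. They then lie in $(-1,1)$, which we divide into $2M$ bins of length $1/M$. Initially all entries are \emph{unused}.

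\emph{Stage 1: making most entries small.} While there are unused entries $u<0\le v$, run the following batch. Choose $e_1,\dots,e_d\in\{u,v\}$ such that the recursion $z_0=u$, $z_j=(z_{j-1}+e_j)/2$ ends with $|z_d|\le1/M$. This is possible because $z_d$ can be any of the numbers $u+(v-u)i/M$ with $0\le i<M$. Move the entry $u$ from the unused entries to a group $G_0$. For $j=1,\dots,d$, as long as $G_{j-1}$ is nonempty, average a member of $G_{j-1}$ with an unused entry from the bin of $e_j$, and put the average in $G_j$. If that bin has no unused entry, abandon the batch.

Members of $G_j$ lie within $1/M$ of $z_j$. A completed batch therefore leaves only entries of modulus at most $2/M$. Each abandoned batch empties a bin, so there are at most $2M$ such batches.

A member of $G_{j-1}$ produces at most a geometric number of members of $G_j$, with mean $2$. The number of entries ever placed in $G_j$ is thus dominated by a geometric variable with mean $2^j$, whose second moment is at most $2\cdot4^j$. So the total number of entries placed in the groups of one batch has $L^2$ norm at most $3M$. There are at most $n_1$ batches, so the largest such total has expectation at most $3M\sqrt{n_1}$.

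Each step deletes an unused entry with probability $1/2$. The length of the stage is therefore dominated by the waiting time for $n_1$ heads, which has mean and variance $2n_1$. It exceeds $3n_1$ with probability at most $2/n_1$. The sum of the entries is a martingale with increments of modulus at most $1/2$, so $\EE|\sum w_i|\le\sqrt{n_1}$ at the end of the stage. At that time one side of zero has no unused entries. Since $\sum|w_i|=2\min(\sum w_i^+,\sum w_i^-)+|\sum w_i|$, we get
\begin{equation}\label{eq:mean}
\EE\sum_i|w_i|\le\frac{4n_1}M+12M^2\sqrt{n_1}+\sqrt{n_1}\le\frac{17n_1}M .
\end{equation}

\emph{Stage 2: removing the large entries.} Put $r=M^{-1/2}$. As long as possible, average an entry $w$ with $|w|>2r$ and an entry of modulus at most $r$. Regard the average $w'$ as an offspring of $w$. Then $|w'|-r\le(|w|-r)/2$, and the expected number of offspring of an entry is at most $2$. So an entry $w$ with $|w|>2r$ has descendants in at most $j$ generations, where $2^j\le2|w|/r$. Their expected number is at most $2^{j+1}\le4|w|/r$.

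Let $Y$ be the number of steps in this stage plus the number of entries of modulus above $r$ at its start. By \eqref{eq:mean}, $\EE Y\le85n_1r$. If $Y<n_1$, the entries of modulus at most $r$ never run out. The stage then ends in fewer than $n_1$ steps, with range at most $4r$.

Stop after $4n_1$ steps in total, and pad shorter paths with arbitrary bisections. The range never increases, so its expectation is at most $4r+85r+2/n_1\le91r$. Since $M\ge n_1^{1/6}/2$, this is at most $\varrho_n$.
\end{proof}

\subsection{The resulting rates}

\begin{theorem}\label{thm:best}
There are absolute constants $c_0,C_0,n_0>0$ such that the following holds for $n\ge n_0$, $\alpha\in(0,1]$ and $K\ge n!$. Midpoint bisections of Kuhn's triangulation can produce at most $K$ strata with
\begin{align*}
C_\alpha&\le C\,K^{-c_0(\log n)/n}&&\text{if $D$ is a half-space},\\
C_\alpha&\le C\,K^{-\frac4{n-1}\left(1-\frac{C_0}{\log n}\right)}&&\text{if $g$ is regular}.
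\end{align*}
\end{theorem}
\begin{proof}
Iterating Lemma~\ref{lem:dilute} gives an infinite tree in which generation $k$ has average range at most $C\varrho_n^{k/(4n+4)}$, relative to the root. Apply Markov's inequality and \eqref{eq:slab}, with $r$ equal to the square root of this bound. For every level $t$, the hyperplane $\{\ell=t\}$ then crosses the interior of at most $C2^{\tau_*k}$ simplices of generation $k$, where
\[
\tau_*=1-\frac{\log_2(1/\varrho_n)}{8(n+1)} .
\]
For large $n$, the number $\gamma_*=1/\tau_*-1$ is at least an absolute constant times $(\log n)/n$.

For a half-space, split only the mixed simplices of this tree, down to generation $k$, in each Kuhn simplex. This gives at most $C2^{\tau_*k}$ strata and $A\le C2^{-(1-\tau_*)k}$. The first bound follows.

For regular $g$, start from $\mathcal I_h$, with $\ell_S$ and $\delta=Ch^2$ as in the proof of Theorem~\ref{thm:curved}. In each mixed $S$, use the tree for $\ell_S$. Split the simplices crossed by $\{\ell_S=\delta\}$ or $\{\ell_S=-\delta\}$, down to the first generation $k$ with $2^{-(1-\tau_*)k}\le h$. This gives at most $Ch^{1-n-1/\gamma_*}$ strata.

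A mixed stratum now either lies in $\{|g|\le2\delta\}$ or is a crossed simplex of generation $k$. The first kind has total volume at most $Ch^2$ by \eqref{eq:tube}. The second kind fills a fraction at most $Ch$ of each mixed $S$, and these $S$ have total volume at most $Ch$. Hence $A\le Ch^2$. Choosing $h$ according to $K$ gives $A\le CK^{-2/(n-1+1/\gamma_*)}$, and \eqref{eq:CA} completes the proof.
\end{proof}

By Lemma~\ref{lem:lower}(b), no convex strata can improve the exponent $4/(n-1)$ for a ball. The restriction to edge midpoints thus costs only a vanishing fraction of the exponent as $n$ grows. The greedy choice costs more: on the half-space of Theorem~\ref{thm:planar}(b), its exponent is smaller than the best one by a factor of order at least $\log n$. The constants in Lemma~\ref{lem:dilute} are not optimized, and the resulting $n_0$ is far beyond practical dimensions.

\section{Conclusions}
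\label{sec:concl}

For functions with a jump, greedy midpoint bisection of simplices converges at a higher polynomial rate than hyperrectangular stratification can, in every dimension. For planar jumps its worst-case exponent is now known exactly in the plane and asymptotically in high dimension, where it exceeds the hyperrectangular exponent by the factor $3/2$. With a non-greedy choice of edges, the factor approaches $2$ for curved jumps, which is the limit for convex strata.

Several questions remain. We expect that $\gamma_n=\bar\gamma_n$ for all $n$, but have proved this only for $n=2$. The exponent in Theorem~\ref{thm:curved} relies on the initial isotropic refinement and is not claimed to be sharp. We have treated neither purely proportional allocation ($\alpha=0$) nor functions that also vary on each side of the jump. Finally, a sampling implementation must detect strata in which the jump cuts off only a small corner, and it is open how much of the rate survives when the stratum variances are estimated.

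\begin{thebibliography}{99}

\bibitem{CWG}
N.~Chopin, H.~Wang, and M.~Gerber.
Adaptive stratified Monte Carlo using decision trees.
arXiv:2501.04842, 2025.

\bibitem{CDHM}
A.~Cohen, N.~Dyn, F.~Hecht, and J.-M. Mirebeau.
Adaptive multiresolution analysis based on anisotropic triangulations.
\emph{Math. Comp.}, 81, 2012. arXiv:1101.1512.

\bibitem{DHK}
W.~Dahmen, C.~Huang, G.~Kutyniok, W.-Q. Lim, C.~Schwab, and G.~Welper.
Efficient resolution of anisotropic structures.
arXiv:1409.7908, 2014.

\bibitem{Davydov}
O.~Davydov.
Approximation by piecewise constants on convex partitions.
\emph{J. Approx. Theory}, 164:346--352, 2012.

\bibitem{DeVore}
R.~A. DeVore.
Nonlinear approximation.
\emph{Acta Numer.}, 7:51--150, 1998.

\bibitem{Haber}
S.~Haber.
A modified Monte-Carlo quadrature.
\emph{Math. Comp.}, 20:361--368, 1966.

\bibitem{Maubach}
J.~M. Maubach.
Local bisection refinement for $n$-simplicial grids generated by reflection.
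\emph{SIAM J. Sci. Comput.}, 16:210--227, 1995.

\bibitem{Mirebeau}
J.-M. Mirebeau.
\emph{Adaptive and anisotropic finite element approximation: Theory and algorithms}.
PhD thesis. arXiv:1101.1555, 2011.

\bibitem{MC}
J.-M. Mirebeau and A.~Cohen.
Greedy bisection generates optimally adapted triangulations.
\emph{Math. Comp.}, 81, 2012. arXiv:1101.1452.

\bibitem{PK}
P.~Pettersson and S.~Krumscheid.
Adaptive stratified sampling for non-smooth problems.
arXiv:2107.01355, 2021.

\bibitem{PF}
W.~H. Press and G.~R. Farrar.
Recursive stratified sampling for multidimensional Monte Carlo integration.
\emph{Comput. Phys.}, 4(2):190--195, 1990.

\bibitem{Thies}
W.~Thies, J.~P. Urbanski, T.~Thorsen, and S.~Amarasinghe.
Abstraction layers for scalable microfluidic biocomputing.
\emph{Nat. Comput.}, 7:255--275, 2008.

\end{thebibliography}

\end{document}
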